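# A LIPSCHITZ CONVERSE OF ATTOUCH'S THEOREM AT PRIMAL-LOWER-NICE FUNCTIONS, WITH AN APPLICATION TO PROTO-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attouch's Theorem ties the convergence of convex functions to that of their subgradient graphs. Levy, Poliquin and Thibault extended parts of it to equi-primal-lower-nice sequences on a Hilbert space. We prove a quantitative converse that holds in every Banach space and asks regularity of only one function. Let $f$ be primal-lower-nice at a point. Let $g$ be lower semicontinuous, bounded below near that point and finite somewhere close to it. Suppose that, near the point, the part of the graph of $\partial g$ with subgradients of norm at most $R$ lies within $\varepsilon$ of the graph of $\partial f$. For small $\varepsilon$ and large $R$, the local epigraphical distance between $f$ and $g$ minus a constant is then at most $C(\varepsilon+1/R)$. Here $C$ depends on the local bounds but not on the space, and both terms have the best possible order. For sequences with such local bounds and a primal-lower-nice limit, we deduce a necessary and sufficient condition for local Attouch-Wets convergence of the graphs. Under an asymptotic monotonicity assumption we also characterize their local Painlevé-Kuratowski convergence. Finally, for a primal-lower-nice function, second-order epi-differentiability is equivalent to proto-differentiability of the subgradient mapping, both in the Attouch-Wets sense.

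## 1. INTRODUCTION

Two functions can be compared through their epigraphs or through the graphs of their subgradient mappings. Passing from the first comparison to the second is a form of differentiation, and passing back is a form of integration. This paper is mainly about the stability of the integration.

Let $X$ be a real Banach space, and let $B_r$ be the closed ball of radius $r$ about the origin. Functions take values in $\mathbb R\cup\{+\infty\}$, the symbol $\partial$ denotes the Clarke subdifferential, and products carry the maximum norm. Put $e(C,D)=\sup_{c\in C}\operatorname{dist}(c,D)$, with $e(\emptyset,D)=0$. Sets $C_n$ converge to $C$ in the Painlevé-Kuratowski (PK) sense if $\liminf C_n=\limsup C_n=C$ for the norm topology. They converge in the Attouch-Wets (AW) sense if, for all $\rho$,
$$\operatorname{haus}_\rho(C_n,C):=\max\{e(C_n\cap B_\rho,C),\,e(C\cap B_\rho,C_n)\}\to0 .$$
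Strong epi-convergence of functions means PK convergence of their epigraphs. Mosco epi-convergence asks in addition that $\liminf f_n(x_n)\ge f(x)$ when $x_n\to x$ weakly. We place the reference point at the origin and write
$$\Gamma(f;r,R)=\{(x,u)\in\operatorname{gph}\partial f:\ \|x\|\le r,\ \|u\|\le R\},$$
$$d_{r,\rho}(f,g)=\max\{e(K\cap\operatorname{epi}f,\operatorname{epi}g),\ e(K\cap\operatorname{epi}g,\operatorname{epi}f)\},\qquad K=B_r\times(-\infty,\rho].$$
We abbreviate $d_{1,\rho}$ to $d_\rho$.

For proper lower semicontinuous convex functions on a reflexive space, Attouch [1] showed that Mosco epi-convergence amounts to PK convergence of the subgradient graphs together with a normalization. Attouch and Beer [2] treated arbitrary Banach spaces by means of slice convergence. Results for AW convergence are in [3], [4] and [18]. Beer and Théra [6] characterized AW convergence of convex functions on any Banach space through the triples $(x,f(x),u)$ with $u\in\partial f(x)$. These triples record the function values, which the graphs alone do not.

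A lower semicontinuous function $f$, finite at $0$, is *primal-lower-nice* at $0$ if there are $c,r>0$ such that
$$f(y)\ge f(x)+\langle u,y-x\rangle-c(1+\|u\|)\|y-x\|^2\tag{1.1}$$
for all $x,y\in B_r$ and $u\in\partial f(x)$. A sequence is *equi-primal-lower-nice* if the same $c,r$ serve for all its members. The notion is due to Poliquin [20], who extended Attouch's Theorem to it in finite dimensions [21]. In a Hilbert space our definition agrees with the one based on proximal subgradients, by [17, Theorem 2.4].

Levy, Poliquin and Thibault [17] studied equi-primal-lower-nice sequences on a Hilbert space, equi-bounded below and bounded at the reference point. They proved that Mosco epi-convergence gives local PK convergence of the graphs, and that AW convergence gives a local AW convergence of the graphs [17, Theorems 3.5 and 4.3]. For the first result they found a partial converse [17, Theorem 3.6], and for the second they gave none. Convexly composite functions on Banach spaces were later treated in [8] and [9].

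Our main result, Theorem 3.2, is a converse of [17, Theorem 4.3] with a Lipschitz estimate. It needs no Hilbert structure and no regularity of the approximating functions. By a change of the unit of length we may suppose that $f$ satisfies (1.1) with $c=10^{-4}$ and $r=100$. Let $g$ be lower semicontinuous, and let $M\ge1$. Assume that each of $f,g$ is at least $-M$ on $B_{100}$ and at most $M$ somewhere in $B_1$. Then there is a constant $\gamma$ such that
$$e\big(\Gamma(g;100,R),\operatorname{gph}\partial f\big)<\varepsilon\quad\Longrightarrow\quad d_\rho(f,g-\gamma)\le 3M\Big(2500\,\varepsilon+\frac{600\rho}{R}\Big),\tag{1.2}$$
provided $\rho\ge M$ and the last bracket is at most $1$. Only one of the two excesses between the graphs appears in the hypothesis. Theorem 3.3 is a square-root estimate in the opposite direction, and Example 3.4 shows that these orders are optimal. We have not tried to optimize the numerical constants.

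We then consider a primal-lower-nice $f$ and lower semicontinuous functions $f_n$ that are equi-bounded below near $0$ and bounded above along some sequence tending to $0$. Theorem 5.1 says that the graphs converge locally in the AW sense exactly when two conditions hold: the functions converge locally in the AW sense up to constants, and the sequence is *asymptotically primal-lower-nice* (Definition 2.1). So this weaker property is the exact replacement for the uniformity assumed in [17]. For sequences that have it, Theorem 4.2 identifies the convergence of functions that is equivalent to local PK convergence of the graphs. In reflexive spaces this convergence lies between the hypothesis of [17, Theorem 3.5] and the conclusion of [17, Theorem 3.6].

The equivalence of second-order epi-differentiability with proto-differentiability of the subgradient mapping goes back to Rockafellar [23] for convex functions. In finite dimensions it was extended in [21] and [22]. For the AW notions, [17, Theorem 4.4] gives one implication for primal-lower-nice functions on a Hilbert space. Theorem 5.2 gives both implications in every Banach space, under a weaker hypothesis of prox-regularity type.

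The earlier quantitative results closest to ours are the following. Square-root estimates from functions to graphs were proved by Attouch and Wets [4] for convex functions on a Hilbert space, and by Davis and Drusvyatskiy [12] for weakly convex functions on $\mathbb R^d$. In the direction of integration, Daniilidis and Drusvyatskiy [10] compare two continuous convex functions on a Hilbert space through their slopes and their values on a set of minimizers. Their bound has square-root order, and is linear in finite dimensions with a constant depending on the dimension. For convergence of slopes see [11] and [19]. The limiting case $\varepsilon=0$, $R=\infty$ of (1.2) contains the local determination of primal-lower-nice functions by their subgradients, proved in [20] for $\mathbb R^d$, in [25] for Hilbert spaces and in [14] for Banach spaces. To our knowledge (1.2) is new in general Banach spaces even for two convex functions.

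The proofs in [17] rest on Moreau-Yosida approximates that become convex when a multiple of $\|\cdot\|^2$ is added, which is a feature of Hilbert spaces. Our substitute is Proposition 2.4: locally, two points of $\operatorname{gph}\partial f$ can be joined within the graph by arbitrarily fine chains whose length is comparable to their distance.

## 2. PRIMAL-LOWER-NICE FUNCTIONS IN BANACH SPACES

Recall that $u\in\partial f(x)$ means that $(u,-1)$ is a Clarke normal to $\operatorname{epi}f$ at $(x,f(x))$. Every proximal subgradient has this property. If (1.1) holds on an open ball, then $\operatorname{gph}\partial f$ is closed over that ball. Indeed, by lower semicontinuity a limit of pairs $(x,u)$ satisfying (1.1) again satisfies (1.1).

Ekeland's principle [13] and Clarke's sum rule for a locally Lipschitz summand [7, §2.9] will be used in the following form.

**(E)** *Let $g$ be lower semicontinuous and let $\varphi$ be convex and continuous, with $g+\varphi$ bounded below on a closed ball $C$. Given $x_0\in C\cap\operatorname{dom}g$ and $\eta>0$, there is $x\in C$ with $(g+\varphi)(x)\le(g+\varphi)(x_0)$ and with the following property. If $x$ is interior to $C$, then $\|u+j\|\le\eta$ for some $u\in\partial g(x)$ and $j\in\partial\varphi(x)$.*

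**Definition 2.1.** Let $M\ge1$ and $0<R\le\infty$.

(1) $\mathcal L(M)$ is the set of lower semicontinuous $g$ such that $g\ge-M$ on $B_{100}$ and $g(x_0)\le M$ for some $x_0\in B_1$.

(2) $\mathcal P(M,R)$ is the set of $f\in\mathcal L(M)$ that satisfy (1.1) with $c=10^{-4}$ for all $(x,u)\in\Gamma(f;100,R)$ and $y\in B_{100}$.

(3) A sequence $\{f_n\}$ is *asymptotically primal-lower-nice* at $0$ if there are $c,r>0$ such that, for every finite $R\ge1$, some sequence $0\le\mu_n\to0$ satisfies
$$\langle u-u',x-x'\rangle\ge-cR\|x-x'\|^2-\mu_n\quad\text{for all }(x,u),(x',u')\in\Gamma(f_n;r,R).\tag{2.1}$$

Condition (2.1) is the monotonicity property of [17, Proposition 2.2] with a vanishing error. Equi-primal-lower-nice sequences satisfy it with $\mu_n=0$. The sequence $n^{-3}\sin(n^2x)$ on $\mathbb R$ satisfies it without being equi-primal-lower-nice.

Two changes of scale will be used often.

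- *Rescaling the norm.* If $\|\cdot\|$ is replaced by $\|\cdot\|/a$ with $0<a\le1$, the dual norm is multiplied by $a$, and (1.1) holds with $ac$ and $r/a$ in place of $c$ and $r$. Thus a function that is primal-lower-nice at $0$ belongs to some $\mathcal P(M,\infty)$ for all small $a$.
- *Dividing by $\lambda\ge M$.* This maps $\mathcal L(M)$ into $\mathcal L(1)$ and $\mathcal P(M,R)$ into $\mathcal P(1,R/\lambda)$. It divides all subgradients by $\lambda$.

For $P=(x,u)\in X\times X^*$ put $q(P)=\langle u,x\rangle$. This is a quadratic form with $|q(P)|\le\|P\|^2$. If $f\in\mathcal P(1,100)$, then
$$f(y)\ge f(x)+\langle u,y-x\rangle-\tfrac1{32}\|y-x\|^2\quad\text{for }(x,u)\in\Gamma(f;100,100),\ y\in B_{100}.\tag{2.2}$$
Adding two such inequalities gives
$$q(P-P')\ge-\tfrac1{16}\|P-P'\|^2\quad\text{for }P,P'\in\Gamma(f;100,100).\tag{2.3}$$

Our first lemma provides an approximate resolvent. It is a local form of a known consequence of Ekeland's principle; see Lassonde [15] and Simons and Wang [24].

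**Lemma 2.2.** *Let $g\in\mathcal L(1)$, let $Z=(z,p)\in X\times X^*$ with $\|Z\|\le20$, and let $\eta>0$. There is $P=(x,u)\in\Gamma(g;90,90)$ such that*
$$q(P-Z)+\|P-Z\|^2\le\eta$$
*and $x$ minimizes $g-\langle p,\cdot-z\rangle+\frac12\|\cdot-z\|^2$ over $B_{100}$ to within $\eta$. If $Z=0$, we may take $\|P\|\le4$.*

*Proof.* Let $x_0$ be as in Definition 2.1. Apply (E) on $B_{100}$ with a tolerance $\eta'\le1$, starting from an $\eta$-minimizer whose value does not exceed the value at $x_0$. The resulting point $x$, with $s=\|x-z\|$, satisfies
$$-1-20s+s^2/2\le1+20\cdot21+21^2/2 .$$
Hence $s\le62$, and $x$ is interior to $B_{100}$. We obtain $u=p-j+b\in\partial g(x)$ with $\|j\|=s$, $\langle j,x-z\rangle=s^2$ and $\|b\|\le\eta'$. Therefore $\|P\|\le83$ and
$$q(P-Z)+\|P-Z\|^2\le-s^2+\eta's+(s+\eta')^2\le187\eta' ,$$
which is at most $\eta$ for small $\eta'$. If $Z=0$, the first inequality improves to $-1+s^2/2\le3/2$, so $\|P\|\le4$. $\square$

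**Lemma 2.3.** *Let $W,A\in X\times X^*$ and $\eta,\mu\ge0$. If $q(W)+\|W\|^2\le\eta$ and $q(W+A)\ge-\frac1{16}\|W+A\|^2-\mu$, then*
$$\|W\|\le3\big(\|A\|+\sqrt{\eta+\mu}\,\big).$$

*Proof.* We have $q(W+A)\le q(W)+2\|W\|\|A\|+\|A\|^2$. With the hypotheses this gives
$$2\|W\|^2\le\eta+\mu+\tfrac{17}{16}(\|W\|+\|A\|)^2 .$$
Taking square roots, $1.41\|W\|\le\sqrt{\eta+\mu}+1.04(\|W\|+\|A\|)$, and the claim follows. $\square$

The next proposition is the source of the linear rate in (1.2).

**Proposition 2.4.** *Let $f\in\mathcal P(1,100)$, let $P,Q\in\Gamma(f;4,4)$, and let $\eta>0$. There is a finite sequence $P=P_0,P_1,\dots,P_m=Q$ in $\Gamma(f;20,20)$ such that*
$$\max_i\|P_{i+1}-P_i\|\le\eta,\qquad\sum_i\|P_{i+1}-P_i\|\le25\|P-Q\|.$$

*Proof.* We repeatedly move a small fraction of the way toward $Q$ and return to the graph by Lemma 2.2. Progress is measured by $V(W)=q(W)+\frac12\|W\|^2$. By (2.3),
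$$\tfrac7{16}\|W\|^2\le V(W)\le\tfrac32\|W\|^2\quad\text{whenever }Q+W\in\Gamma(f;100,100).\tag{2.4}$$
Fix $\theta\in(0,1)$, and write $W_i=P_i-Q$ and $V_i=V(W_i)$.

Suppose that $P_i\in\Gamma(f;20,20)$ has been constructed, with $V_i\le V_0$. If $P_i=Q$, stop. Otherwise apply Lemma 2.2 at $Z=(1-\theta)P_i+\theta Q$, with tolerance $\theta^2\|W_i\|^2/16$. This gives $P_{i+1}=Z+\theta N\in\Gamma(f;90,90)$, where
$$q(N)\le-\|N\|^2+\tfrac1{16}\|W_i\|^2 .$$
Note that
$$W_{i+1}=(1-\theta)W_i+\theta N,\qquad P_{i+1}-P_i=\theta(N-W_i).$$
By (2.3) applied to $P_{i+1}$ and $P_i$, we have $q(N-W_i)\ge-\frac18(\|N\|^2+\|W_i\|^2)$. Since $q$ is quadratic and $\|\cdot\|^2$ is convex,
$$q(W_{i+1})=(1-\theta)q(W_i)+\theta q(N)-\theta(1-\theta)q(N-W_i),$$
$$\|W_{i+1}\|^2\le(1-\theta)\|W_i\|^2+\theta\|N\|^2 .$$
Together these give
$$V_{i+1}\le(1-\theta)V_i+\theta\big(\tfrac3{16}\|W_i\|^2-\tfrac38\|N\|^2\big).$$
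By (2.4) it follows that
$$V_i-V_{i+1}\ge\theta\big(\tfrac14\|W_i\|^2+\tfrac38\|N\|^2\big)\ge\tfrac\theta8(\|W_i\|+\|N\|)^2 .\tag{2.5}$$
In particular $V_{i+1}\le V_0$. Then (2.4) gives $\|W_{i+1}\|\le2\|W_0\|\le16$. So $P_{i+1}\in\Gamma(f;20,20)$, and the construction continues.

From (2.4) and (2.5) we get
$$V_{i+1}\le(1-\theta/12)V_i,\qquad\|P_{i+1}-P_i\|^2\le8\theta V_0 .$$
Moreover $\sqrt{V_i}+\sqrt{V_{i+1}}\le\frac52\|W_i\|$. Dividing (2.5) by this sum, we find
$$\sqrt{V_i}-\sqrt{V_{i+1}}\ge\tfrac\theta{20}(\|W_i\|+\|N\|)\ge\tfrac1{20}\|P_{i+1}-P_i\| .$$
Choose $\theta$ with $8\theta V_0\le\eta^2$. After finitely many steps $\|W_i\|\le\eta$, and we then end the sequence with $Q$. This last step has length at most $2\sqrt{V_i}$. The total length is therefore at most $20\sqrt{V_0}\le25\|P-Q\|$. $\square$

We next show that a point lying almost above the supporting paraboloids of $f$ is close to $\operatorname{epi}f$. The error allowed for a paraboloid may grow with its slope. Given $M$, put
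$$\lambda(p)=M+\|p\|/4\qquad(p\in X^*).$$

**Lemma 2.5.** *Let $f\in\mathcal L(M)$, $\rho\ge M$, $0<\delta\le1$, $x\in B_1$ and $\alpha\le\rho$. Suppose that*
$$\alpha\ge f(z)+\langle p,x-z\rangle-\tfrac12\lambda(p)\big(\|x-z\|^2+\delta\big)\quad\text{for all }(z,p)\in\Gamma(f;4,18\rho/\delta).\tag{2.6}$$
*Then some $(z,p)\in\Gamma(f;4,18\rho/\delta)$ satisfies*
$$\|z-x\|\le\delta,\qquad f(z)+\tfrac12\delta\|p\|\le\alpha+2M\delta.\tag{2.7}$$
*If $f\in\mathcal P(M,18\rho/\delta)$ and $f(x)\le\alpha$, then (2.6) holds.*

*Proof.* The last assertion is immediate from (1.1). For the first, let $L=17\rho/\delta$ and $\eta=\delta/8$. Apply (E) on $B_{100}$ with $\varphi=L(\|\cdot-x\|-\delta)_+$, starting at the point $x_0$ of Definition 2.1. Call the resulting point $z$, and put $s=\|z-x\|$. Then
$$-M+L(s-\delta)\le M+L(2-\delta),$$
so $s\le3$ and $\|z\|\le4$.

We obtain $p\in\partial f(z)$ with $\|p+\ell j\|\le\eta$, where $j\in\partial\|\cdot\|(z-x)$ and $0\le\ell\le L$. Here $\ell=0$ if $s<\delta$, and $\ell=L$ if $s>\delta$. In all cases
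$$\big|\|p\|-\ell\big|\le\eta,\qquad\langle p,x-z\rangle\ge(\ell-\eta)s\ge\|p\|s-6\eta .$$
In particular $\|p\|\le18\rho/\delta$, and (2.6) gives
$$\alpha\ge f(z)+\|p\|\Big(s-\frac{s^2+\delta}8\Big)-\frac M2(s^2+\delta)-6\eta .$$
If $\delta\le s\le3$, the factor multiplying $\|p\|$ is at least $\delta/2$. If $s<\delta$, it is at least $-1/8$, and $\|p\|\le\eta$. In both cases
$$\alpha\ge f(z)+\tfrac12\delta\|p\|-\tfrac M2(s^2+\delta)-7\eta .$$
If $s>\delta$, then $\|p\|\ge L-\eta$, and the right side is at least $-M+\frac{17}2\rho-5M-1>\rho$. This contradicts $\alpha\le\rho$. Hence $s\le\delta$, and (2.7) follows. $\square$

The section ends with the stability of (1.1) under limits. Inequality (2.8) in the proof is a form of Vial's weak convexity of sets [26].

**Proposition 2.6.** *Let $f_n\in\mathcal P(M,R_n)$ with $R_n\to\infty$, and let $f$ be lower semicontinuous. Assume that $d_\rho(f_n,f)\to0$ for all $\rho$, or that $X$ is reflexive and $f_n$ Mosco epi-converges to $f$ on $B_1$. Then $f$ satisfies (1.1) with $c=M$ on the open unit ball $U$.*

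*Proof.* Write $S=\operatorname{epi}f$.

*Claim.* If $(x,\alpha),(y,\beta)\in S$ with $x,y\in U$, and $0<t<(1-\|x\|)/3$, then
$$\operatorname{dist}\big((1-t)(x,\alpha)+t(y,\beta),S\big)\le Mt\|x-y\|^2 .\tag{2.8}$$

*Proof of Claim.* We may assume $x\ne y$. Choose $(x_n,\alpha_n)\to(x,\alpha)$ and $(y_n,\beta_n)\to(y,\beta)$ in $\operatorname{epi}f_n$. Let $(w_n,\tau_n)$ be their combination with weights $1-t$ and $t$, and let $\delta_n=t\|x_n-y_n\|^2/4$. For every $z$,
$$(1-t)\|x_n-z\|^2+t\|y_n-z\|^2\le8(\|w_n-z\|^2+\delta_n).$$
Fix $\rho\ge\max\{M,\sup_n\tau_n\}$. Eventually $\delta_n\le t$ and $18\rho/\delta_n\le R_n$. Averaging the inequalities (1.1) for $f_n(x_n)$ and $f_n(y_n)$ then shows that $(w_n,\tau_n)$ satisfies (2.6) for $f_n$ and $\delta_n$. Lemma 2.5 gives points of $\operatorname{epi}f_n$ within $2M\delta_n$ of $(w_n,\tau_n)$ whose first components are within $\delta_n$ of $w_n$. These components eventually lie in $B_1$, because $\|x\|+3t<1$. Under the first assumption, the distance from these points to $S$ tends to $0$. Under the second, a subsequence converges weakly to a point of $S$. Either way (2.8) follows.

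Now fix $A=(x,f(x))$ with $x\in U\cap\operatorname{dom}f$. Let $\mathcal N$ be the convex cone of those $\zeta\in X^*\times\mathbb R$ for which some $k\ge0$ satisfies
$$\langle\zeta,(y,\beta)-A\rangle\le k\|y-x\|^2\quad\text{for all }(y,\beta)\in S\text{ with }y\in U.\tag{2.9}$$
One may always take $k=M\|\zeta\|$. To see this, let $D=(y,\beta)-A$. For small $t$, (2.8) gives $A_t\in S$ with $\|A_t-A-tD\|\le Mt\|x-y\|^2+t^2$. By (2.9), $\langle\zeta,A_t-A\rangle\le O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle\zeta,D\rangle\le M\|\zeta\|\|x-y\|^2$. It follows that $\mathcal N$ meets each closed ball about the origin in a weak* closed set. By the Krein-Šmulian theorem, $\mathcal N$ is weak* closed.

The Clarke directional derivative of $d_S=\operatorname{dist}(\cdot,S)$ at $A$ can be computed with base points in $S$, because $d_S$ is $1$-Lipschitz. For $A'=(x',\alpha')\in S$ near $A$ and small $t$, (2.8) gives
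$$d_S(A'+tD)\le t\big(M\|x'-y\|^2+\|A'-A\|\big).$$
Thus $d_S^\circ(A;D)\le M\|x-y\|^2$, and so $\partial d_S(A)\subset\mathcal N$. The Clarke normal cone is the weak* closure of the cone generated by $\partial d_S(A)$ [7, Proposition 2.4.2]. It therefore lies in $\mathcal N$. Taking $\zeta=(u,-1)$, whose norm is $1+\|u\|$, we obtain (1.1). $\square$

## 3. DISTANCES BETWEEN GRAPHS AND BETWEEN EPIGRAPHS

Let $f\in\mathcal P(M,R)$, $g\in\mathcal L(M)$ and $M\le\lambda\le R/100$. For $Z=(z,p)\in\Gamma(f;20,20\lambda)$ define
$$H_\lambda(Z)=\inf_{x\in B_{100}}\Big\{g(x)-f(z)-\langle p,x-z\rangle+\frac\lambda2\|x-z\|^2\Big\}.\tag{3.1}$$
This finite number tells how far a supporting paraboloid of $f$ can be raised while staying below $g$. Let $s_\lambda(Z)$ be the infimum of the $s>0$ such that the restriction $\|x-z\|\le s$ leaves (3.1) unchanged.

By Lemma 2.2 applied to $f/M$, the set $\Gamma(f;4,4M)$ is nonempty. Fix a point $Z_0$ in it, and put
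$$\gamma=H_M(Z_0).\tag{3.2}$$
This constant does not depend on $R$ or $\lambda$.

**Lemma 3.1.** *Let $Z\in\Gamma(f;4,4\lambda)$ and $\eta>0$. There is a finite set $\Phi\subset\Gamma(f;20,20\lambda)$, independent of $g$, such that*
$$|H_\lambda(Z)-\gamma|\le\lambda\Big(400\max_\Phi s_\lambda+\tfrac12s_M(Z_0)^2+\eta\Big).$$

*Proof.* The definitions give $0\le H_\lambda(Z_0)-\gamma\le\frac\lambda2s_M(Z_0)^2$. It remains to compare $H_\lambda(Z)$ with $H_\lambda(Z_0)$. For this we divide by $\lambda$, and so assume $\lambda=1$ and $f\in\mathcal P(1,100)$.

Let $P=(z,p)$ and $P'=(z',p')$ lie in $\Gamma(f;20,20)$, and put $d=\|P-P'\|$. At a point $x$, the expression in (3.1) for $P'$ exceeds that for $P$ by
$$\big[f(z)-f(z')+\langle p',z'-z\rangle\big]+\langle p-p',x-z\rangle+\tfrac12\big(\|x-z'\|^2-\|x-z\|^2\big).$$
By (2.2) the square bracket is at most $\frac{33}{32}d^2$. The whole sum is therefore at most $2d\|x-z\|+2d^2$. Taking infima, and then exchanging $P$ and $P'$, we get
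$$|H_1(P')-H_1(P)|\le2d\max\{s_1(P),s_1(P')\}+2d^2 .$$
By Proposition 2.4, $Z_0$ and $Z$ are joined by a chain $\Phi$ of length at most $200$ with steps at most $\eta/400$. Summing the last inequality along it proves the lemma. $\square$

We can now prove the main theorem.

**Theorem 3.2.** *Let $X$ be a Banach space, $f\in\mathcal P(M,R)$ with $R<\infty$, $g\in\mathcal L(M)$ and $\rho\ge M$. Assume that*
$$e\big(\Gamma(g;100,R),\operatorname{gph}\partial f\big)<\varepsilon\qquad\text{and}\qquad\delta:=2500\,\varepsilon+\frac{600\rho}R\le1 .$$
*Then, with the constant $\gamma$ of (3.2), which is independent of $\varepsilon$, $\rho$ and $R$,*
$$d_\rho(f,g-\gamma)\le3M\delta .\tag{3.3}$$
*Moreover, for $M\le\lambda\le R/100$,*
$$e\big(\Gamma(f;20,20\lambda),\operatorname{gph}\partial g\big)\le3\lambda\varepsilon .\tag{3.4}$$

*Proof.* Note that $R\ge600M$. Let $M\le\lambda\le R/100$.

*Claim.* Inequality (3.4) holds, and $s_\lambda\le3\varepsilon$ on $\Gamma(f;20,20\lambda)$.

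*Proof of Claim.* Put $F=f/\lambda$ and $G=g/\lambda$. Since $\lambda\ge1$, we have $e(\Gamma(G;100,100),\operatorname{gph}\partial F)<\varepsilon$. Let $Z\in\Gamma(F;20,20)$ and $\eta>0$. Take $P\in\Gamma(G;90,90)$ from Lemma 2.2, and then $P'\in\operatorname{gph}\partial F$ with $\|P'-P\|<\varepsilon$. Inequality (2.3) applies to $P'$ and $Z$. So Lemma 2.3, with $W=P-Z$ and $A=P'-P$, gives
$$\|P-Z\|\le3(\varepsilon+\sqrt\eta\,).$$
As $\eta\downarrow0$, the first components of the points $P$ form a minimizing family for (3.1). Both assertions of the Claim follow.

Since $\varepsilon\le1/2500$, the Claim and Lemma 3.1 give
$$|H_\lambda(Z)-\gamma|\le1201\,\lambda\varepsilon\quad\text{for all }Z\in\Gamma(f;4,4\lambda).\tag{3.5}$$
If $(z,p)\in\Gamma(f;4,18\rho/\delta)$, then $\|p\|\le4\lambda(p)$ and $\lambda(p)\le6\rho/\delta\le R/100$. Hence the Claim and (3.5) apply to $(z,p)$ with $\lambda=\lambda(p)$.

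Let $x\in B_1$ and $\alpha\le\rho$. Suppose first that $(x,\alpha)\in\operatorname{epi}(g-\gamma)$. Since $1201\varepsilon\le\delta/2$, it follows from (3.1) and (3.5) that (2.6) holds. By Lemma 2.5,
$$\operatorname{dist}((x,\alpha),\operatorname{epi}f)\le2M\delta .$$

Suppose next that $(x,\alpha)\in\operatorname{epi}f$. Lemma 2.5 gives a pair $(z,p)$ satisfying (2.7). Put $\lambda=\lambda(p)$. By the Claim, some $y$ with $\|y-z\|\le4\varepsilon$ attains the infimum (3.1) to within $\lambda\varepsilon$. Using (3.5) and then (2.7), we find
$$\begin{aligned}g(y)-\gamma&\le f(z)+4\varepsilon\|p\|+1202\lambda\varepsilon\le f(z)+1218\lambda\varepsilon\\&\le f(z)+\tfrac12M\delta+\tfrac18\delta\|p\|\le\alpha+3M\delta .\end{aligned}$$
Also $\|y-x\|\le2\delta$. Hence $\operatorname{dist}((x,\alpha),\operatorname{epi}(g-\gamma))\le3M\delta$, and (3.3) is proved. $\square$

The estimate in the other direction comes from the familiar Brøndsted-Rockafellar type of argument. Compare [4] and [12], and see [16] for qualitative results on general lower semicontinuous functions.

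**Theorem 3.3.** *Let $f\in\mathcal P(M,R)$ with $1\le R<\infty$, and let $g$ be lower semicontinuous. If $\rho\ge M+3R$ and $d_\rho(f,g)<\delta\le1/50$, then*
$$e\big(\Gamma(f;\tfrac12,R),\operatorname{gph}\partial g\big)\le7R\sqrt\delta .$$

*Proof.* Let $(z,p)\in\Gamma(f;\frac12,R)$. Inequality (1.1), with $y$ the point $x_0$ of Definition 2.1, gives $f(z)\le M+2R$. On the ball $C=z+B_{1/2}\subset B_1$ consider
$$h(x)=g(x)-f(z)-\langle p,x-z\rangle+R\|x-z\|^2 .$$
We claim that
$$h(x)\ge\tfrac12R\|x-z\|^2-3R\delta\quad\text{for }x\in C.$$
This is clear if $g(x)>\rho$. Otherwise there is $x'$ with $\|x'-x\|\le\delta$ and $f(x')\le g(x)+\delta$. By (1.1),
$$f(x')\ge f(z)+\langle p,x-z\rangle-R\delta-4\cdot10^{-4}R\,(\|x-z\|^2+\delta^2),$$
and the claim follows.

There is also $x_1$ with $\|x_1-z\|\le\delta$ and $g(x_1)\le f(z)+\delta$, so that $h(x_1)\le3R\delta$. Apply (E) on $C$, starting at $x_1$. The resulting point satisfies $\|x-z\|^2\le12\delta<1/4$, so it is interior to $C$. Hence some $u\in\partial g(x)$ satisfies $\|u-p\|\le2R\sqrt{12\delta}+\eta$. For small $\eta$ this is at most $7R\sqrt\delta$. $\square$

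*Remark.* The proofs of Theorems 3.2 and 3.3 use only (E) and the rule $\partial(f/\lambda)=\partial f/\lambda$. Both theorems therefore hold for any subdifferential with these two properties, such as the limiting subdifferential on an Asplund space.

**Example 3.4.** Let $X=\mathbb R$ and $\rho\ge M=1$. In (a)–(c) all functions are convex and belong to $\mathcal P(1,\infty)$.

(a) *The order $\varepsilon$ in (3.3) is optimal.* Let $f=0$ and $g(x)=\varepsilon x$, with $0<\varepsilon\le1/100$. The graphs are at distance $\varepsilon$. Comparing the epigraphs at $x=-1$ if $\gamma\ge0$, and at $x=1$ if $\gamma<0$, gives $d_\rho(f,g-\gamma)\ge\varepsilon/2$ for every $\gamma$.

(b) *The order $\rho/R$ is optimal.* Let $f$ be the indicator of $\{0\}$ and let $g(x)=2R|x|$, with $R\ge\rho$. Then $\Gamma(g;100,R)\subset\operatorname{gph}\partial f$. Yet $d_\rho(f,g-\gamma)\ge\rho/(4R)$ for every $\gamma$. To see this, use $x=\rho/(4R)$ if $|\gamma|\le\rho/2$, and $x=0$ otherwise.

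(c) *The exponent in Theorem 3.3 is optimal,* as is well known. Let $f(x)=x^2/2$, and let $g$ interpolate $f$ linearly at the multiples of $h$. Then $\sup|f-g|=h^2/8$, while $(h/4,h/4)$ is at distance $h/4$ from $\operatorname{gph}\partial g$.

(d) *Some regularity of $f$ is needed.* Let $f=0$ on $(-\infty,0]$ and $f=1$ on $(0,\infty)$. Then $f$ and $2f$ have the same subgradients, but their difference is not constant near $0$.

## 4. MOSCO AND PAINLEVÉ-KURATOWSKI CONVERGENCE

Our results on sequences use the following assumption.

**(A)** *The function $f$ is primal-lower-nice at $0$. The functions $f_n$ are lower semicontinuous and have a common lower bound on a neighborhood of $0$, and $\sup_nf_n(x_n)<\infty$ for some sequence $x_n\to0$.*

Under (A) there is $M$ such that, in the norm $\|\cdot\|/a$ with $a$ small enough, $f\in\mathcal P(M,\infty)$ and eventually $f_n\in\mathcal L(M)$. Suppose also that (2.1) holds, and take $a\le\min\{1,\,r/100,\,1/(1600c)\}$. Apply (2.1) with $R=100\lambda/a$. In the new norm we find, for each $\lambda\ge M$, a sequence $0\le\mu_n\to0$ such that
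$$q(P-P')\ge-\tfrac1{16}\|P-P'\|^2-\mu_n\quad\text{for }P,P'\in\Gamma(f_n/\lambda;100,100).\tag{4.1}$$
The assertions of Theorems 4.2 and 5.1 do not change when the norm is rescaled.

It was observed in [17] that Mosco epi-convergence is too strong to be equivalent to PK convergence of the graphs, and that strong epi-convergence is too weak. The following notion fills the gap.

**Definition 4.1.** The functions $f_n$ *converge proximally* to $f$ near $0$ if there is an open ball $U$ about $0$ such that

(i) $f_n$ strongly epi-converges to $f$ on $U$;

(ii) for each $z\in U$ and $p\in\partial f(z)$ there is $t>0$ with
$$\liminf_n\ \inf_{x\in U}\Big\{f_n(x)-\langle p,x-z\rangle+\frac t2\|x-z\|^2\Big\}\ge f(z).$$

**Theorem 4.2.** *Let $X$ be a Banach space. Assume (A), and let $\{f_n\}$ be asymptotically primal-lower-nice at $0$. The following are equivalent.*

(1) *For some neighborhood $U$ of $0$, $\ \operatorname{gph}\partial f\cap(U\times X^*)\subset\liminf\operatorname{gph}\partial f_n$.*

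(2) *For some neighborhood $U$ of $0$, the sets $\liminf\operatorname{gph}\partial f_n$, $\limsup\operatorname{gph}\partial f_n$ and $\operatorname{gph}\partial f$ agree on $U\times X^*$.*

(3) *There are constants $\gamma_n$ such that $f_n-\gamma_n$ converges proximally to $f$ near $0$.*

*Proof.* Clearly (2) implies (1). Assume (1), and rescale as above so that also $B_{100}\subset U$.

We first prove (2). Let $P=(x,u)\in\limsup\operatorname{gph}\partial f_n$ with $x\in B_1$. After division by $\lambda=\max\{M,\|u\|\}$ we have $\|P\|\le1$. Lemma 2.2 gives $Z\in\Gamma(f;90,90)$ with $q(Z-P)+\|Z-P\|^2\le\eta$. By (1), $Z\in\liminf\operatorname{gph}\partial f_n$, so (4.1) gives in the limit $q(Z-P)\ge-\frac1{16}\|Z-P\|^2$. Hence $\|Z-P\|\le3\sqrt\eta$. Since $\eta$ is arbitrary and the graph of $\partial f$ is closed over the interior of $B_{100}$, we get $P\in\operatorname{gph}\partial f$. This proves (2).

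We next prove (3). Let $H^n_\lambda$, $s^n_\lambda$ and $\gamma_n$ be the quantities of Section 3 for $g=f_n$, and put $g_n=f_n-\gamma_n$. Fix $\lambda\ge M$ and $Z\in\Gamma(f;20,20\lambda)$. After division by $\lambda$, choose $Z_n\in\operatorname{gph}\partial f_n$ with $Z_n\to Z$. Let $P$ be given by Lemma 2.2 for $f_n$ and $Z$. For large $n$, (4.1) and Lemma 2.3 yield
$$\|P-Z\|\le3\big(\|Z-Z_n\|+\sqrt{\eta+\mu_n}\,\big).$$
Letting $\eta\downarrow0$ and then $n\to\infty$ shows that $s^n_\lambda(Z)\to0$. The finite set in Lemma 3.1 does not depend on $n$. Hence, for the undivided functions,
$$H^n_\lambda(Z)-\gamma_n\to0\quad\text{for all }\lambda\ge M\text{ and }Z\in\Gamma(f;4,4\lambda).\tag{4.2}$$
This gives (ii) for $g_n$ on the open unit ball.

For (i), let $\|x\|<1$ and $x_n\to x$, and let $\alpha>\liminf g_n(x_n)$ be real. By (4.2) with $\lambda=\lambda(p)$, the point $(x,\alpha)$ satisfies (2.6) for every $\delta\in(0,1]$, with $\rho=\max\{M,\alpha\}$. Lemma 2.5 and the lower semicontinuity of $f$ give $f(x)\le\alpha$. Thus $f(x)\le\liminf g_n(x_n)$.

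On the other hand, let $Z=(z,p)\in\Gamma(f;4,\infty)$ and $\lambda=\lambda(p)$. Since $s^n_\lambda(Z)\to0$, (4.2) provides $z_n\to z$ with $g_n(z_n)\to f(z)$. So $(z,\beta)\in\liminf\operatorname{epi}g_n$ for all $\beta\ge f(z)$. By Lemma 2.5, every point of $\operatorname{epi}f$ over $B_1$ is a limit of such points. The lower limit is closed, so (i) holds and (3) is proved.

Finally assume (3), and again put $g_n=f_n-\gamma_n$. Let $z\in U$ and $p\in\partial f(z)$, and take $t$ from (ii). Then, uniformly on $U$,
$$h_n(x):=g_n(x)-f(z)-\langle p,x-z\rangle+t\|x-z\|^2\ge\tfrac t2\|x-z\|^2-o(1).$$
By (i) there are $z_n\to z$ with $h_n(z_n)\to0$. Apply (E) on a closed ball about $z$ contained in $U$, starting at $z_n$, with $\eta=1/n$. The resulting points $x_n$ tend to $z$. For large $n$ there is therefore $u_n\in\partial f_n(x_n)$ with $\|u_n-p\|\le2t\|x_n-z\|+1/n$. This proves (1). $\square$

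*Remark.* If $X$ is reflexive and $f$ is primal-lower-nice at $0$, then Mosco epi-convergence near $0$ implies proximal convergence. Indeed, take a small ball $U$ and $t=2c(1+\|p\|)$. If (ii) failed, a weak cluster point of almost minimizing points would violate (1.1) at $(z,p)$. Together with Proposition 2.6, Theorem 4.2 thus extends [17, Theorem 3.5] to all reflexive spaces.

*Remark.* For equi-primal-lower-nice sequences, the usual normalization removes the constants $\gamma_n$. Suppose that $\bar x_n\to0$, that $f_n(\bar x_n)\to f(0)$, and that some $\bar u_n\in\partial f_n(\bar x_n)$ form a bounded sequence. Epi-convergence of $f_n-\gamma_n$, tested along $\bar x_n$, gives $\limsup\gamma_n\le0$. Choose $y_n\to0$ with $f_n(y_n)-\gamma_n\to f(0)$. By (1.1), $f_n(y_n)\ge f_n(\bar x_n)-o(1)$, so $\liminf\gamma_n\ge0$. Hence the strong epi-convergence in [17, Theorem 3.6] improves to proximal convergence, and in that form the theorem has a converse.

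## 5. ATTOUCH-WETS CONVERGENCE

In the next theorem no regularity of the functions $f_n$ is assumed.

**Theorem 5.1.** *Let $X$ be a Banach space and assume (A). The following are equivalent.*

(1) *There is $r>0$ such that $e(\Gamma(f_n;r,R),\operatorname{gph}\partial f)\to0$ for all finite $R$.*

(2) *There is $r>0$ such that, for all finite $R$,*
$$e(\Gamma(f_n;r,R),\operatorname{gph}\partial f)\to0\quad\text{and}\quad e(\Gamma(f;r,R),\operatorname{gph}\partial f_n)\to0 .$$

(3) *The sequence $\{f_n\}$ is asymptotically primal-lower-nice at $0$, and there are $r>0$ and constants $\gamma_n$ such that $d_{r,\rho}(f,f_n-\gamma_n)\to0$ for all $\rho$.*

*Proof.* Clearly (2) implies (1).

Assume (1). Decrease $r$ so that $f$ satisfies (1.1) on $B_{2r}$, and let $R\ge1$. Any two points of $\Gamma(f;2r,2R)$ satisfy
$$\langle u-u',x-x'\rangle+6cR\|x-x'\|^2\ge0 .$$
The left side is uniformly continuous on bounded sets, and $e(\Gamma(f_n;r,R),\Gamma(f;2r,2R))\to0$. Hence (2.1) holds, with $6c$ in place of $c$.

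Now rescale so that $r\ge100$, $f\in\mathcal P(M,\infty)$ and eventually $f_n\in\mathcal L(M)$. Define $\gamma_n$ by (3.2) with $g=f_n$. For $\rho\ge M$ and $R>600\rho$, Theorem 3.2 gives
$$\limsup_nd_\rho(f,f_n-\gamma_n)\le1800M\rho/R .$$
Since $\gamma_n$ does not depend on $R$, we may let $R\to\infty$. This proves (3).

Assume (3), and rescale so that $f\in\mathcal P(M,\infty)$ and $r\ge1$. Theorem 3.3 gives the second limit in (2), with radius $1/2$. After a further rescaling this limit holds with radius $100$, and (4.1) holds as well. Given $R$, divide all functions by $\lambda=\max\{M,R\}$. Choose $\varepsilon_n\to0$ such that eventually $e(\Gamma(f;90,90),\operatorname{gph}\partial f_n)<\varepsilon_n$.

Let $n$ be large and $P\in\Gamma(f_n;1,1)$. Lemma 2.2 gives $Z\in\Gamma(f;90,90)$ with $q(Z-P)+\|Z-P\|^2\le\eta$. Pick $Z_n\in\operatorname{gph}\partial f_n$ within $\varepsilon_n$ of $Z$. Inequality (4.1) applies to $Z_n$ and $P$. Use Lemma 2.3 with $W=Z-P$ and $A=Z_n-Z$, and let $\eta\downarrow0$. The result is
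$$\operatorname{dist}(P,\operatorname{gph}\partial f)\le3(\varepsilon_n+\sqrt{\mu_n}\,).$$
This bound does not depend on $P$, so the first limit in (2) holds with radius $1$. $\square$

*Remark.* The first condition in (3) does not follow from the second, as $f_n(x)=n^{-1}\sin(nx)$ and $f=0$ show. It is automatic for equi-primal-lower-nice sequences, and for these the normalization at the end of Section 4 again forces $\gamma_n\to0$. The excess estimates of [17, Theorem 4.3] follow from Proposition 2.6 and the implication from (3) to (2).

We turn to second-order differentiation. Let $\bar v\in\partial f(0)$, and for $t>0$ put
$$\psi_t(\xi)=\frac{f(t\xi)-f(0)-t\langle\bar v,\xi\rangle}{t^2},\qquad\text{so that}\qquad\partial\psi_t(\xi)=\frac{\partial f(t\xi)-\bar v}t .$$
As in [17], $f$ is *twice AW epi-differentiable* at $0$ relative to $\bar v$ if $\operatorname{epi}\psi_t$ converges in the AW sense, as $t\downarrow0$, to the epigraph of a proper lower semicontinuous function. That function is denoted by $\frac12f''_{0,\bar v}$. The mapping $\partial f$ is *AW proto-differentiable* there if $\operatorname{gph}\partial\psi_t$ converges in the AW sense to a closed set, the graph of $(\partial f)'_{0,\bar v}$.

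We assume that there are $k,r>0$ such that
$$f(y)\ge f(x)+\langle u,y-x\rangle-k\|y-x\|^2\quad\text{for }x,y\in B_r,\ u\in\partial f(x),\ \|u-\bar v\|\le r.\tag{5.1}$$
This is the prox-regularity inequality of [22], required here for Clarke subgradients and without a restriction on $f(x)$. If $f$ is primal-lower-nice at $0$, it holds for every $\bar v\in\partial f(0)$.

A proto-derivative is not known in advance to be a subgradient mapping, so Theorem 5.1 does not apply directly. Instead, Theorem 3.2 lets us compare the quotients with one another.

**Theorem 5.2.** *Let $f$ be lower semicontinuous on a Banach space, let $\bar v\in\partial f(0)$, and assume (5.1). Then $f$ is twice AW epi-differentiable at $0$ relative to $\bar v$ if and only if $\partial f$ is AW proto-differentiable at $0$ relative to $\bar v$. In that case*
$$\partial\big(\tfrac12f''_{0,\bar v}\big)=(\partial f)'_{0,\bar v}.$$

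*Proof.* By (5.1),
$$\psi_t(\xi')\ge\psi_t(\xi)+\langle w,\xi'-\xi\rangle-k\|\xi'-\xi\|^2$$
whenever $w\in\partial\psi_t(\xi)$ and $\|\xi\|,\|\xi'\|,\|w\|\le r/t$. In particular $\psi_t\ge-k\|\cdot\|^2$ on $B_{r/t}$, and $\psi_t(0)=0$. Fix an arbitrarily large $a>0$, use the norm $\|\cdot\|/a$, and put $g_t=\psi_t/(10^4ka^2)$. For small $t$ we have $g_t\in\mathcal P(1,R_t)$, where $R_t\to\infty$ as $t\downarrow0$. Also $g_t\ge-10^{-4}\|\cdot\|^2$ on $B_{100}$.

Suppose that $\psi_t$ converges to $\psi=\frac12f''_{0,\bar v}$, and put $g=\psi/(10^4ka^2)$. Then $g(0)=0$, $g\ge-10^{-4}\|\cdot\|^2$, and $d_\rho(g_t,g)\to0$ for all $\rho$. By Proposition 2.6, $g$ satisfies (1.1) with $c=1$ on the open unit ball. Shrink the unit of length by the further factor $10^{-4}$. Then $g\in\mathcal P(1,\infty)$ and $g_t\in\mathcal P(1,10^{-4}R_t)$. Apply Theorem 3.3 to the pairs $(g,g_t)$ and $(g_t,g)$. In the original norm, with $b=10^{-4}a/2$, we obtain for all finite $R$
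$$e(\Gamma(\psi;b,R),\operatorname{gph}\partial\psi_t)\to0,\qquad e(\Gamma(\psi_t;b,R),\operatorname{gph}\partial\psi)\to0 .$$
Since $a$ is arbitrary, $\operatorname{gph}\partial\psi_t$ converges to $\operatorname{gph}\partial\psi$ in the AW sense. This graph is closed, because $\psi$ satisfies an inequality (1.1) on every ball. Closed AW limits are unique, so both proto-differentiability and the formula follow.

Conversely, suppose that $\operatorname{gph}\partial\psi_t$ converges in the AW sense. In the norm $\|\cdot\|/a$ we then have, for every finite $R$,
$$e(\Gamma(g_s;100,R),\operatorname{gph}\partial g_t)\to0\quad\text{as }s,t\downarrow0 .$$
Let $\gamma_{s,t}$ be the constant (3.2) for the pair $(g_t,g_s)$, with $M=1$. Apply Theorem 3.2 with $R$ fixed, and then let $R\to\infty$. This gives $d_\rho(g_t,g_s-\gamma_{s,t})\to0$ for all $\rho\ge1$.

The constants tend to $0$. Indeed, suppose that $d_1(g_t,g_s-\gamma_{s,t})<\omega\le1/2$. Since $(0,0)\in\operatorname{epi}g_t$, some $y\in B_\omega$ satisfies $g_s(y)-\gamma_{s,t}\le\omega$. As $g_s(y)\ge-\omega$, we get $\gamma_{s,t}\ge-2\omega\ge-1$. The same argument can now be applied to the point $(0,-\gamma_{s,t})$ of $\operatorname{epi}(g_s-\gamma_{s,t})$, and it gives $\gamma_{s,t}\le2\omega$.

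Consequently $d_\rho(g_t,g_s)\to0$ for all $\rho$. Since $a$ is arbitrary, in the original norm
$$\operatorname{haus}_\rho(\operatorname{epi}\psi_s,\operatorname{epi}\psi_t)\to0\quad\text{as }s,t\downarrow0,\text{ for all }\rho .$$
All these epigraphs contain the origin, so their distance functions are uniformly Cauchy on bounded sets. The nonempty closed subsets of a complete metric space are complete for uniform convergence of distance functions on bounded sets, and this convergence is AW convergence [5, §3.1]. Hence $\operatorname{epi}\psi_t$ converges to a closed set. That set is stable under upward translation, contains $(0,0)$, and lies in the epigraph of $-k\|\cdot\|^2$. It is therefore the epigraph of a proper lower semicontinuous function. $\square$
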